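# Approximation Vector Machines Are Minimax Optimal with the Coarsest Possible Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximation Vector Machine (AVM) of Le, Nguyen, Nguyen and Phung keeps a kernel model small by adding each stochastic gradient step to the core point of a cell of diameter $\delta$. Its known guarantee contains a gap of order at least $\delta/\lambda$, where $\lambda$ is the regularization parameter. We ask how large the cells can be before accuracy is actually lost. Suppose the inputs have a density bounded above and below on a cube or on an unknown manifold of dimension $d$. For a Matérn kernel of Sobolev order $s$, we prove a risk bound with no gap term once $\delta\le c\lambda^{1/(2s)}$. For the Gaussian kernel, $1/\delta$ need only be polylogarithmic in $1/\lambda$. Consequently, for every smoothness $\beta>0$ and a suitable Matérn kernel, the unmodified algorithm attains the minimax rate $T^{-2\beta/(2\beta+d)}$ in one pass, with $O(T^{d/(2\beta+d)})$ support vectors, memory and time per step. This holds for the $\ell_2$, Logistic, $\ell_1$ and $\varepsilon$-insensitive losses, without logarithmic factors. We give matching lower bounds on the model size. We also show that approximating only the confidently classified instances, which seems safer, brings a gap back.

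**Keywords:** kernel, online learning, core set, stochastic gradient descent, minimax rate, model size

## 1 Introduction

Kernel stochastic gradient descent (SGD) may store one support vector for every instance it sees. Le et al. (2017) proposed a very simple remedy. They cover the data with cells of diameter $\delta$ and pick a core point in each cell. The derivative of the loss is computed at the incoming instance, and the update is credited to its core point. No matrix is formed and no support vector is ever removed or merged.

Their analysis bounds the error by the usual SGD term plus a gap of order at least $\delta/\lambda$. To certify an excess risk $\epsilon$ for a target in the feature space, one then needs $\lambda\lesssim\epsilon$ and $\delta\lesssim\epsilon^2$, hence about $\epsilon^{-2d}$ cells. Some such cost looks inevitable, since moving a point by $\delta$ causes an error of first order in $\delta$ however smooth the kernel is. Yet their experiments succeed with a few hundred large cells.

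In this paper we determine how coarse the coverage may be. For a kernel of Sobolev order $s$, about $\epsilon^{-d/(2s)}$ cells suffice. Thus AVM has an arbitrarily high order of accuracy, although its quantizer is piecewise constant. The reason is the mismatch between the point at which AVM evaluates the loss and the point at which it updates. The quantization error gets multiplied by the conditional mean of the loss derivative, and this mean vanishes at the Bayes predictor.

We turn this observation into a finite-sample bound for the algorithm as published, with its learning rate, its projection and its coverage built on the fly. The bound gives minimax rates with a model size of optimal order.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results, and Section 5 checks the assumptions on the loss. All proofs are in the appendices.

## 2 Related Work

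*Quantized updates.* The closest work is that of Le et al. (2017), whose Theorems 5 and 9 contain the gap above. For the $\ell_2$ loss, the same update appears in the quantized kernel least mean square filter of Chen et al. (2012), who study its steady state through an energy relation. General results on biased SGD (Ajalloeian and Stich, 2020) would reduce the gap to order $\delta^2/\lambda$ for smooth kernels and losses. We know of no minimax rate for either algorithm.

*Full and Nyström models.* Averaged kernel SGD is minimax optimal for least squares, using $T$ support vectors (Dieuleveut and Bach, 2016). Nyström methods retain such rates with fewer centres (Rudi et al., 2015; Lin and Rosasco, 2017) and extend to convex losses (Della Vecchia et al., 2024). With leverage score sampling, the number of centres is the effective dimension times a logarithm. These methods, and their second-order online relatives (Jézéquel et al., 2019; Li and Liao, 2023), store a matrix indexed by pairs of centres.

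*Truncated series.* Zhang and Simon (2022) and Chen and Klusowski (2024) obtain minimax least-squares rates with nearly minimal memory by running SGD in a known orthonormal basis. Bai et al. (2025) treat locally smooth and strongly convex losses, using spherical harmonics or another known uniformly bounded basis.

AVM needs neither a matrix nor a basis. To our knowledge, ours is the first minimax guarantee for a one-pass kernel expansion on an unknown manifold whose size, memory and cost per step are all within a constant factor of the effective dimension.

*Techniques.* Definition 1 is a relative of the sampling inequalities of Narcowich et al. (2005). Splitting an iterate into a linear noise process and a remainder follows Polyak and Juditsky (1992) and Bach and Moulines (2013). Here the drift is not symmetric, is not a gradient, and changes at random as cells appear. We therefore replace spectral calculus by a discrete form of the energy estimate for parabolic equations.

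## 3 Problem Setting

Let $(x_t,y_t)$ be i.i.d., where $x_t$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^D$. Let $K$ be a continuous positive semi-definite kernel with $K(x,x)=1$. Write $\mathcal H$ for its reproducing kernel Hilbert space, $\|\cdot\|$ for its norm, and $\Phi(x)=K(x,\cdot)$. Unmarked integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$.

Let $\Sigma=\int\Phi\otimes\Phi$, and let $L$ be the integral operator of $K$ on $L^2(\mu)$. For $0<\lambda\le1$ put
$$\|v\|_\lambda^2=\|v\|_2^2+\lambda\|v\|^2,\qquad \|v\|_*^2=\langle v,(\Sigma+\lambda)^{-1}v\rangle,\qquad \mathcal N(\lambda)=\int\|\Phi(x)\|_*^2 .$$
The last quantity is the effective dimension.

**The algorithm.** Let $U_t$ be the union of the cells that exist before step $t$. For $x\in U_t$, let $\pi_t(x)\in\mathcal X$ be the core point assigned to $x$. For $x\notin U_t$, let $\pi_t(x)=x$. The instance $x_t$ becomes the core point of a new cell exactly when $x_t\notin U_t$. We allow three constructions:

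- balls of radius $\delta/2$, with assignment to the nearest core point;
- cubes of half-side $\delta/\sqrt D$, with assignment to the first cube containing the point;
- a finite coverage by sets of diameter at most $\delta$, fixed in advance.

The first two are Algorithms 3 and 4 of Le et al. (2017). In all cases $|\pi_t(x)-x|\le\delta$. We write $M_T$ for the final number of cells.

Let $l(z,y)$ be convex in $z$, with subgradient $l'$. Starting from $w_1=0$, AVM with approximation always on computes
$$\alpha_t=l'(w_t(x_t),y_t),\qquad w_{t+1}=\Pi\Big(w_t-\eta_t\big[\lambda w_t+\alpha_t\Phi(\pi_t(x_t))\big]\Big),\qquad \eta_t=\frac1{\lambda t}. \tag{1}$$
For the $\ell_2$ loss, $\Pi$ projects onto the ball of radius $y_{\max}\lambda^{-1/2}$. Otherwise $\Pi$ is the identity. The output $\bar w_T$ is the suffix average of $w_t$ over $T/2<t\le T$.

**Assumptions.** Let $f_0$ be the Bayes predictor, and define
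$$\mathcal E(w)=\mathbb E\big[l(w(x),y)-l(f_0(x),y)\big],\qquad G_x(z)=\mathbb E\big[l'(f_0(x)+z,y)\mid x\big].$$
We assume one of the following.

**(Q)** $l(z,y)=\frac12(z-y)^2$ and $|y|\le y_{\max}$. Then $G_x(z)=z$, and we set $\rho\equiv a=b=1$.

**(L)** $|l'|\le B$, and there is a function $\rho$ with $0<a\le\rho\le b$ such that $|G_x(z)-\rho(x)z|\le bz^2$ for all $x,z$.

We also assume the usual source condition.

**(S)** $f_0=L^r\varphi$ for some $0<r\le1$ and $\|\varphi\|_2\le R$.

When $r<1/2$, the target need not belong to $\mathcal H$.

## 4 Approximation Vector Machines with Coarse Cells

### 4.1 Fine coverages

For $v\in\mathcal H$ define the oscillation
$$\omega v(x)=\sup\{|v(x')-v(x)|:\ x'\in\mathcal X,\ |x'-x|\le\delta\}.$$
Let $h$ be the Huber function, equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise.

**Definition 1** (*fine diameter*). Let $0<\kappa\le1$. The diameter $\delta$ is *$\kappa$-fine at level $\lambda$* if
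$$\int h(\omega v/\kappa)\le\int h(v)+\lambda\|v\|^2\qquad\text{for all }v\in\mathcal H. \tag{2}$$

Applying (2) to small multiples of $v$ gives
$$\|\omega v\|_2\le\kappa\|v\|_\lambda. \tag{3}$$

We call the design *regular* if $\mathcal X$ is $[0,1]^d$ or a smooth, compact, connected $d$-dimensional submanifold without boundary, and $\mu$ has a density on $\mathcal X$ bounded away from $0$ and $\infty$.

The Matérn kernel of order $\nu>0$ has Fourier transform proportional to $(\varsigma^2+|\xi|^2)^{-\nu-D/2}$. On a regular design its space restricts to $H^s(\mathcal X)$, with equivalent norms, where $s=\nu+d/2$ (Fuselier and Wright, 2012, Theorem 5; the case of the cube is classical).

**Theorem 2.** *Let the design be regular and let $0<\kappa\le1$. There are $c,C>0$ such that the following hold for all $\lambda,\delta\in(0,1]$.*

*i) For a Matérn kernel, every $\delta\le c\lambda^{1/(2s)}$ is $\kappa$-fine at level $\lambda$, and $\mathcal N(\lambda)\le C\lambda^{-d/(2s)}$.*

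*ii) For a Gaussian kernel on the cube or on a real-analytic manifold, every $\delta\le c\log^{-2d-2}(e/\lambda)$ is $\kappa$-fine at level $\lambda$, and $\mathcal N(\lambda)\le C\log^d(e/\lambda)$.*

*iii) Both on-the-fly constructions give $M_T\le C\delta^{-d}$.*

### 4.2 Convergence analysis

The main bound holds for any kernel and design as in Section 3.

**Theorem 3.** *Assume (S) and either (Q) or (L), and fix $3/2\le\gamma<2$. There are $\kappa,C_0,C>0$, depending only on $\gamma,a,b,B,y_{\max},R$, with the following property. Let $\delta$ be $\kappa$-fine at level $\lambda$, let $t_0=\lceil C_0\lambda^{-1}\log^2T\rceil$, and suppose $T\ge\max(3,2t_0)$.*

*i) The output of (1) satisfies*
$$\mathbb E\,\mathcal E(\bar w_T)\le C\left[\lambda^{2r}+\frac{\mathcal N(\lambda)+\mathbb E M_T}{T}+\Big(\frac{\log^2T}{\lambda T}\Big)^{\gamma}\right].$$
*The mean of $\mathbb E\,\mathcal E(w_t)$ over $T/2<t\le T$ obeys the same bound with $C/(\lambda T)$ added.*

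*ii) Under (Q), suppose the clock is delayed, so that (1) starts at $t=t_0$ from $w_{t_0}=0$. Then the last term in the bracket can be replaced by $\log^2T/T$.*

**Remark 4.** No term of the bound measures a quantization error. To see why, test the mean error of the update against $v\in\mathcal H$. The result is
$$\int G_x\big(w_t(x)-f_0(x)\big)\,\big[v(\pi_t(x))-v(x)\big].$$
Bounding both factors by their suprema produces a gap. But the first factor is controlled by the current excess risk, and the second by (2). Up to a term of the size of the regularization bias, their product is absorbed by the progress that the step makes.

**Theorem 5.** *Assume (S) and either (Q) or (L). Let the design be regular and the coverage be built on the fly. For a Matérn kernel put $\beta=2rs$ and take*
$$\lambda=T^{-2s/(2\beta+d)},\qquad \delta=c\,T^{-1/(2\beta+d)},$$
*with $c>0$ small enough. The following hold for large $T$.*

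*i) If $2\nu<\beta\le2\nu+d$, the unmodified algorithm satisfies*
$$\mathbb E\,\mathcal E(\bar w_T)\le CT^{-2\beta/(2\beta+d)},\qquad M_T\le CT^{d/(2\beta+d)}.$$

*ii) Under (Q) with the delayed clock, the same holds for $\nu<\beta\le2\nu+d$.*

*iii) Consider instead the Gaussian setting of Theorem 2(ii), under (Q) with $f_0\in\mathcal H$ and the delayed clock. Suitable $\lambda$ and $\delta$ give $M_T\le C\log^{2d(d+1)}T$ and $\mathbb E\,\mathcal E(\bar w_T)\le CT^{-1}\log^{2d(d+1)}T$.*

**Remark 6.** Every $\beta>0$ lies in the range of (i) for some $\nu$. Since the range of $L^{1/2}$ is $H^s(\mathcal X)$, interpolation shows that (S) means $f_0\in H^\beta(\mathcal X)$ when $\beta\le s$. On a sphere this is true for all $\beta\le2s$. Indeed, $K$ is then diagonal in spherical harmonics, so $L$ has range $H^{2s}$, and a density bounded above and below does not change that range.

Hence (i) covers all Sobolev classes on spheres, and those with $\beta<d$ on any regular design. Part (ii) covers all Sobolev classes on any regular design.

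### 4.3 Lower bounds on the risk and the model size

Let $\mathcal F$ be the set of functions that satisfy (S) with $R=1$ and are bounded by $1/2$. Part (i) below is classical (Stone, 1982; Caponnetto and De Vito, 2007), and part (ii) is a standard width argument. We include them to match our setting exactly.

**Theorem 7.** *Consider a Matérn kernel on a regular design, and let $\beta=2rs$ and $m\ge1$.*

*i) For each of the four losses in Section 5, every estimator has expected excess risk at least $cT^{-2\beta/(2\beta+d)}$ for some admissible distribution with $f_0\in\mathcal F$.*

*ii) For the $\ell_2$ loss, suppose the output lies in a space of dimension at most $m$ chosen from the inputs alone. Then its expected excess risk is at least $cm^{-2\beta/d}$ for some $f_0\in\mathcal F$.*

*iii) Let $\mathcal X=[0,1]^d$ and let $s$ be an integer. There is $f_0\in\mathcal F$ such that, under (Q) or (L), every expansion $w=\sum_{j\le m}a_jK(c_j,\cdot)$ has $\mathcal E(w)\ge cm^{-2\beta/d}$, whatever its centres and coefficients.*

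By (ii) and Theorem 2(iii), AVM with the $\ell_2$ loss has worst-case risk at least $c\delta^{2\beta}$. So the diameter in Theorem 5 is the largest possible, up to a constant. In the setting of (iii), no method using the same kernel is sparser by more than a constant factor.

| Analysis | Condition on $\delta$ | Model size |
|---|---|---|
| Le et al. (2017) | $\delta\lesssim\epsilon^2$ | $\epsilon^{-2d}$ |
| Generic biased SGD | $\delta\lesssim\epsilon$ | $\epsilon^{-d}$ |
| Theorems 2 and 3 | $\delta\lesssim\epsilon^{1/(2s)}$ | $\epsilon^{-d/(2s)}$ |
| Lower bound for any expansion | – | $\epsilon^{-d/(2s)}$ |

*Table 1: Order of the model size that guarantees excess risk $\epsilon$ for large $T$. Here the loss is Logistic, $\mathcal X$ is the cube, $f_0\in\mathcal H$, $\nu>1$ and $s$ is an integer.*

### 4.4 Two variants that do have a gap

One might replace $x_t$ by its core point everywhere, including in the loss. Alternatively, one might approximate only when $y_tw_t(x_t)\ge1$, a rule mentioned by Le et al. (2017, Section 6.2.1). Both changes destroy the high order of accuracy.

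**Theorem 8.** *Fix a Matérn kernel, and cover $[0,1]^d$ by a uniform grid with small cell diameter $\delta$.*

*i) Suppose a learner sees only the label and the cell of each instance. Its expected $\ell_2$ excess risk is at least $c\delta^2$ for some affine $f_0$ bounded by $1/2$ and some density with values in $[1/2,3/2]$.*

*ii) Let $d=1$, let $\mu$ be uniform, and take the left endpoints as core points. Use the Logistic loss with $f_0\equiv2$, and approximate only when $y_tw_t(x_t)\ge1$. For every $\lambda\le c\delta$,*
$$\limsup_{T\to\infty}\ \frac2T\sum_{T/2<t\le T}\mathbb E\,\mathcal E(w_t)\ge c\delta^2 .$$

In both examples (S) holds with $r=1/2$. Theorem 3 with $\lambda=C\delta^{2s}$ then gives algorithm (1) a limiting risk of $O(\delta^{2s})$. For $s>1$, approximating less often can therefore be worse by a power of $\delta$.

### 4.5 Complexity analysis

One scan of the core points finds $\pi_t(x_t)$ and evaluates $w_t(x_t)$. A second scan updates the running average and the norm needed for $\Pi$. A step therefore costs $O(M_T)$ kernel evaluations and $O(DM_T)$ arithmetic operations, and the memory is $O(DM_T)$ numbers. The manifold enters only through $d$ and the constant in the choice of $\delta$.

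## 5 Admissible Loss Functions

- **$\ell_2$ loss.** This is (Q).
- **Logistic loss.** With $\sigma(z)=1/(1+e^{-z})$ we have $G_x(z)=\sigma(f_0(x)+z)-\sigma(f_0(x))$. So (L) holds whenever the log-odds $f_0$ are bounded.
- **$\ell_1$ loss.** Let $F_x$ be the conditional distribution function of $y-f_0(x)$. Then $G_x(z)=2F_x(z)-1$. So (L) holds if the densities $F_x'$ are uniformly Lipschitz and $\inf_xF_x'(0)>0$.
- **$\varepsilon$-insensitive loss.** Here $G_x(z)=F_x(z-\varepsilon)+F_x(z+\varepsilon)-1$. So (L) holds for symmetric, uniformly Lipschitz densities with $\inf_xF'_x(\varepsilon)>0$.

The last two cases need no moment condition on the noise. The Hinge loss does not satisfy (L), and we make no claim about it.

## 6 Conclusion

On regular designs, AVM attains the minimax rate with cells as wide as the statistical resolution $T^{-1/(2\beta+d)}$, and wider cells cannot do so. The result relies on evaluating the loss at the true instance and on approximating without regard to its label. Our tuning uses $\beta$, $d$ and $T$, and we have not addressed adaptation to them.

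## Appendix A. Proofs Regarding Fine Coverages

**Proof of Theorem 2.** Let $Q=[0,1]^d$. Choose finitely many smooth bi-Lipschitz charts $\Theta_k:Q\to\mathcal X$ such that any two sufficiently close points lie in a common chart. For the cube, take the identity. In each chart, $\mu$ is comparable to Lebesgue measure. For $v\in\mathcal H$ write $F_k=v\circ\Theta_k$.

i) We have $\|F_k\|_{H^s(Q)}\le C\|v\|$. Put $\vartheta=\min(\nu,1)/2$, and let $|F|_{s,S}$ be the top-order Sobolev–Slobodeckij seminorm on a cube $S$. By Sobolev embedding, the $\vartheta$-Hölder seminorm of $F$ on $Q$ is at most $C(\|F\|_{L^1(Q)}+|F|_{s,Q})$. Rescaling to a cube $S$ of side $\ell$ gives
$$|F(p)-F(p')|\le C\Big(\frac{|p-p'|}{\ell}\Big)^{\vartheta}\Big(\operatorname{avg}_S|F|+\ell^{s-d/2}|F|_{s,S}\Big),\qquad p,p'\in S.$$

Take $n=\lceil2\lambda^{-1/(2s)}\rceil$ and $\ell=2/n$, and consider the cubes $S\subset Q$ of side $\ell$ with vertices in $n^{-1}\mathbb Z^d$. They have bounded overlap, and any two points within distance $1/n$ lie in one of them. If $\delta/\ell$ is small, it follows that
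$$\frac{\omega v(x)}\kappa\le\theta\max_{(k,S):\,x\in\Theta_k(S)}\Big(\operatorname{avg}_S|F_k|+\ell^{s-d/2}|F_k|_{s,S}\Big),\qquad \theta=\frac C\kappa\Big(\frac\delta\ell\Big)^\vartheta\le1.$$
Now use $h(\theta(z+z'))\le2\theta(h(z)+z'^2)$, Jensen's inequality and $\mu(\Theta_k(S))\le C\ell^d$. They give
$$\int h(\omega v/\kappa)\le C\theta\sum_{k,S}\Big(\int_Sh(F_k)\,dp+\ell^{2s}|F_k|^2_{s,S}\Big)\le C'\theta\Big(\int h(v)+\lambda\|v\|^2\Big).$$
For small $c$ we have $C'\theta\le1$, which is (2).

The approximation numbers of $H^s(\mathcal X)\to L^2$ are $O(j^{-s/d})$. Hence the eigenvalues of $L$ satisfy $\sigma_j\le Cj^{-2s/d}$, and $\mathcal N(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)\le C\lambda^{-d/(2s)}$.

ii) Choose the charts analytic near $Q$. Each $v\in\mathcal H$ extends to an entire function with $|v(z)|\le\|v\|e^{C|\operatorname{Im}z|^2}$. So $F_k$ is holomorphic and bounded by $C\|v\|$ on a fixed complex neighbourhood of $Q$. Its Chebyshev truncation $P_k$, of degree $n$ in each variable, has uniform error at most $Ce^{-c'n}\|v\|$.

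The inequalities of Markov and Nikolskii give $\|\nabla P_k\|_\infty\le Cn^{2d+2}\|P_k\|_{L^1(Q)}$. When $\delta n^{2d+2}$ is small, we obtain
$$\sup_x\omega v(x)\le C\delta n^{2d+2}\|v\|_1+Ce^{-c'n}\|v\|.$$
Take $n$ to be a large multiple of $\log(e/\lambda)$, and then take $c$ small. This gives $\omega v/\kappa\le\frac12\|v\|_1+\frac12\sqrt\lambda\|v\|$, and (2) follows by convexity.

The truncations are linear in $v$ and have total rank $O(n^d)$. So $\sigma_j\le C\exp(-c''j^{1/d})$, which gives the bound on $\mathcal N(\lambda)$.

iii) Distinct core points are at distance at least $\delta/\max(2,\sqrt D)$. The claim follows by comparing volumes in $\mathcal X$. ∎

## Appendix B. Proofs Regarding the Convergence Analysis

Put $\psi=h$ and $\iota=1$ under (L). Put $\psi(z)=z^2$ and $\iota=0$ under (Q). By (3), inequality (2) holds with $\psi$ in place of $h$ in both cases. The function $\psi$ is convex and satisfies
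$$\psi(z)\le z^2,\qquad \psi'(z)^2\le4\psi(z),\qquad \psi(z+z')\le2\psi(z)+2\psi(z').$$
Comparing $|z|$ with $|z'|/\theta$ also gives, for every $\theta>0$,
$$|\psi'(z)z'|\le2\theta\psi(z)+2\theta\psi(z'/\theta). \tag{4}$$

Since $G_x$ is nondecreasing, (L) makes $\operatorname{sign}(z)G_x(z)$ comparable to $\min(|z|,1)$. Integrating in $z$, we get in both cases
$$c\int\psi(w-f_0)\le\mathcal E(w)\le C\int\psi(w-f_0). \tag{5}$$

Let $g\in\mathcal H$ minimize $\|g-f_0\|_2^2+\lambda\|g\|^2$, and let $q=g-f_0$. The optimality condition and the spectral theorem give
$$\lambda g=-\int q\,\Phi,\qquad \|q\|_2\le R\lambda^r,\qquad \lambda\|g\|^2\le R^2\lambda^{\min(2r,1)},\qquad \lambda\|g\|^2\le\tfrac14\|f_0\|_2^2. \tag{6}$$

### B.1 The drift

Let $\tau=a/(8b)$, and for $u\in\mathcal H$ define
$$\Xi(u)=\lambda^{2r}+\iota\int u^4+\frac1\lambda\int u^2\,\mathbf 1\{|u|>\tau^2\}.$$

**Lemma 9.** *Let $\pi:\mathcal X\to\mathcal X$ be measurable with $|\pi(x)-x|\le\delta$. For $z,u\in\mathcal H$ put*
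$$e=z-g,\qquad p=z-f_0,\qquad \Gamma(x)=G_x\big(p(x)+u(x)\big)-\rho(x)u(x),\qquad F=\lambda z+\int\Gamma\;\Phi\circ\pi .$$
*If $\kappa$ is small enough, then*
$$\langle F,e\rangle\ge\frac{2+\gamma}4\lambda\|e\|^2+c\int\psi(p)-C\,\Xi(u),\qquad \|F\|^2\le C\Big(\lambda\|e\|^2+\int\psi(p)+\Xi(u)\Big).$$

**Proof.** Under (L), let $u_1=u\mathbf 1\{|u|\le\tau^2\}$, $u_2=u-u_1$ and $\Gamma_1=G_x(p+u_1)-\rho u_1$. Under (Q), let $u_1=u_2=0$ and $\Gamma_1=\Gamma=p$. We claim that, pointwise,
$$\Gamma_1p\ge c_1\psi(p)-Cu_1^4,\qquad |\Gamma_1|\le C\psi'(|p|+u_1^2),\qquad |\Gamma-\Gamma_1|\le C|u_2|. \tag{7}$$
This is immediate under (Q). Under (L), the third bound holds because $G_x$ is bounded and $|u_2|>\tau^2$ wherever $u_2\ne0$. For the first two there are two cases.

- If $|p|\le\tau$, then $|\Gamma_1-\rho p|\le2bp^2+2bu_1^2\le a|p|/4+2bu_1^2$. Both bounds follow, the first by Young's inequality.
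- If $|p|>\tau$, then $p+u_1$ has the sign of $p$ and modulus at least $\tau/2$. Monotonicity gives $\operatorname{sign}(p)\Gamma_1\ge a\tau/2-b\tau^2/4-b\tau^2\ge a\tau/4$. Since $\Gamma_1$ is bounded and $\psi(p)\le2|p|$, both bounds follow.

Next, $|e(\pi(x))-p(x)|\le|q(x)|+\omega e(x)$ and $\sup|e|\le\|e\|$. Therefore
$$\langle F,e\rangle\ge\lambda\|e\|^2+\int\Gamma_1p-\int|\Gamma_1q|-\int|\Gamma_1|\,\omega e-C\|u_2\|_2\|e\|-\lambda|\langle g,e\rangle|.$$
For $0<\theta\le1$, inequalities (4), (7) and (2) yield
$$\begin{aligned}
\int|\Gamma_1q|&\le C\theta\int\big(\psi(p)+u_1^4\big)+C\theta^{-1}\|q\|_2^2,\\
\int|\Gamma_1|\,\omega e&\le C\kappa\Big(\int\big(\psi(p)+u_1^4+\psi(e)\big)+\lambda\|e\|^2\Big),\\
C\|u_2\|_2\|e\|&\le\theta\lambda\|e\|^2+C_\theta\lambda^{-1}\|u_2\|_2^2 .
\end{aligned}$$

For the last term we show that
$$\lambda|\langle g,e\rangle|\le\theta\lambda\|e\|^2+\theta\int\psi(e)+C_\theta\lambda^{2r}.$$
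If $r\le1/2$, this follows from $\lambda\|g\|^2\le R^2\lambda^{2r}$. If $r>1/2$, write $\lambda\langle g,e\rangle=-\int qe$. Where $|q|\le\theta$, inequality (4) gives $|qe|=\frac\theta2|\psi'(q/\theta)e|\le q^2/\theta+\theta\psi(e)$. The set $\{|q|>\theta\}$ contributes at most $\|e\|\|q\|_2^2/\theta\le\theta\lambda\|e\|^2+C_\theta\lambda^{4r-1}$, and $\lambda^{4r-1}\le\lambda^{2r}$.

Finally, $\psi(e)\le2\psi(p)+2q^2$. Taking $\theta$ and $\kappa$ small proves the first assertion. The second follows from $\|F\|\le\lambda\|e\|+\|q\|_2+\|\Gamma\|_2$ and (7). ∎

### B.2 The noise

Let $\mathcal S_t$ be the $\sigma$-field of the first $t$ samples. Under (Q), set $B=2y_{\max}+1$. Let $\alpha_t^\flat$ be $\alpha_t$ clipped to $[-B,B]$, and put
$$\zeta_t=\alpha_t^\flat\,\Phi(\pi_t(x_t)),\qquad \chi_t=\mathbf 1\{x_t\in U_t,\ \mu(U_t)\ge1/2\}.$$
Let $\bar\zeta_t$ be the mean of $\zeta_t$ given $\mathcal S_{t-1}$ and the event $x_t\in U_t$, with $\bar\zeta_t=0$ if $\mu(U_t)<1/2$. Define
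$$\xi_t=\chi_t(\zeta_t-\bar\zeta_t),\qquad A_tv=\lambda v+\int\rho\,v\;\Phi\circ\pi_t,\qquad P_t=I-\eta_tA_t .$$
The noise process is
$$u_{t_0}=0,\qquad u_{t+1}=P_tu_t-\eta_t\xi_t,$$
and $\bar u$ denotes its average over $T/2<t\le T$. For $t\ge t_0$ we have $\eta_t\le1/(C_0\log^2T)$.

**Lemma 10.** *If $\kappa$ is small enough and $C_0$ is large enough, the following hold for $t_0\le t\le T+1$.*

*i) $\mathbb E\|\bar u\|_2^2\le C\mathcal N(\lambda)/T$.*

*ii) $\mathbb E\|u_t\|_2^2\le C\eta_t$ and $\mathbb E\,\Xi(u_t)\le C(\lambda^{2r}+\iota\eta_t^2+1/T)$.*

*iii) Under (Q), $\mathbb E\big[\|u_t\|^2\mathbf 1\{\|u_t\|>\frac12y_{\max}\lambda^{-1/2}\}\big]\le CT^{-2}$.*

**Proof.** *Conditioning on the coverage.* Let $\mathcal C$ be generated by the creation times and core points of all cells up to time $T$. All $\chi_t$, $\pi_t$ and $P_t$ are $\mathcal C$-measurable.

On the event $x_t\in U_t$, step $t$ leaves the coverage unchanged. Its later evolution is then a function of the present coverage and of $x_{t+1},\dots,x_T$. So on this event, given $\mathcal C\vee\mathcal S_{t-1}$, the sample $(x_t,y_t)$ has the data distribution conditioned on $x\in U_t$.

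Hence the $\xi_t$ are martingale differences for the filtration $\mathcal C\vee\mathcal S_t$, and $\|\xi_t\|\le2B$. For $\mathcal C$-measurable $v$, inequality (3) gives
$$\mathbb E\big[\langle v,\xi_t\rangle^2\mid\mathcal C\vee\mathcal S_{t-1}\big]\le2B^2\|v\circ\pi_t\|_2^2\le8B^2\|v\|_\lambda^2. \tag{8}$$

*A backward energy estimate.* By (3),
$$\langle A_kv,v\rangle\ge\lambda\|v\|^2+a\|v\|_2^2-b\kappa\|v\|_\lambda^2,\qquad \|A_k^*v\|\le(1+2b)\|v\|_\lambda .$$
For small $\kappa$, large $C_0$ and $k\ge t_0$, it follows that
$$\|P_k^*v\|^2\le(1-\gamma/k)\|v\|^2-c\eta_k\|v\|_\lambda^2. \tag{9}$$

Fix $t\le T$ and deterministic vectors $v_{t+1},\varphi_{t_0},\dots,\varphi_t$. Define $v_k=P_k^*v_{k+1}+\varphi_k$ backwards in $k$. These vectors are $\mathcal C$-measurable, and summation by parts gives
$$\langle v_{t+1},u_{t+1}\rangle+\sum_{k=t_0}^t\langle\varphi_k,u_k\rangle=-\sum_{k=t_0}^t\eta_k\langle v_{k+1},\xi_k\rangle. \tag{10}$$
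We have $\|\varphi\|^2\le2\|\varphi\|_*^2$, and hence $|\langle P_k^*v,\varphi\rangle|\le C\|v\|_\lambda\|\varphi\|_*$. So (9) and Young's inequality imply
$$\|v_k\|^2\le(1-1/k)\|v_{k+1}\|^2-\tfrac c2\eta_k\|v_{k+1}\|_\lambda^2+C\eta_k^{-1}\|\varphi_k\|_*^2 .$$
Multiply by $\eta_{k-1}\in[\eta_k,2\eta_k]$. Since $\eta_{k-1}(1-1/k)=\eta_k$, the inequalities telescope:
$$\max_k\eta_k\|v_{k+1}\|^2+\sum_k\eta_k^2\|v_{k+1}\|_\lambda^2\le C\Big(\eta_t\|v_{t+1}\|^2+\sum_k\|\varphi_k\|_*^2\Big). \tag{11}$$

i) Take $t=T$ and $v_{T+1}=0$. Let $\varphi_k=\Phi(x)/\lceil T/2\rceil$ for $k>T/2$, and $\varphi_k=0$ otherwise. Then (8), (10) and (11) give $\mathbb E\,\bar u(x)^2\le C\|\Phi(x)\|_*^2/T$. Integrate over $x$.

ii) Take $v_{t+1}=\Phi(x)$ and all $\varphi_k=0$. By (8), (10) and (11), $u_{t+1}(x)$ is a sum of martingale differences bounded by $C\sqrt{\eta_t}$, whose conditional variances add up to at most $C\eta_t$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then yields
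$$\mathbb E\exp\big(c|u_t(x)|/\sqrt{\eta_t}\big)\le C\qquad\text{for all }x\text{ and }t,$$
with constants independent of $C_0$. Thus $\mathbb Eu_t(x)^2\le C\eta_t$ and $\mathbb Eu_t(x)^4\le C\eta_t^2$. For large $C_0$ we also get
$$\mathbb E\big[u_t(x)^2\mathbf 1\{|u_t(x)|>\tau^2\}\big]\le Ce^{-c'/\sqrt{\eta_t}}\le CT^{-2}.$$
It remains to note that $1/\lambda\le T$.

iii) We have $u_{t+1}=-\sum_k\eta_kP_t\cdots P_{k+1}\xi_k$, which is again a sum of martingale differences. By (9) and $1-\gamma/j\le(1-1/j)^\gamma$, the $k$-th term has norm at most $c_k=2B\eta_k(k/t)^{\gamma/2}$. Moreover $\sum_kc_k^2\le C/(\lambda^2t)$.

For such a sum in a Hilbert space, the norm exceeds $z$ with probability at most $2\exp(-z^2/(2\sum_kc_k^2))$ (Pinelis, 1994, Theorem 3.5). The event in question therefore has probability at most $2e^{-c\lambda t}\le2T^{-4}$, for large $C_0$. Since $\|u_{t+1}\|\le2BT$, the claim follows. ∎

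### B.3 The risk bounds

**Proof of Theorem 3.** For $t\ge t_0$ put $z_t=w_t-u_t$, $e_t=z_t-g$ and $p_t=z_t-f_0$. Before projection, the next value of $z$ is $z_t-\eta_tH_t$, where
$$H_t=\lambda z_t+\alpha_t\Phi(\pi_t(x_t))-\xi_t-\int\rho\,u_t\;\Phi\circ\pi_t .$$
The mean of $H_t$ given $\mathcal S_{t-1}$ is the vector $F$ of Lemma 9 for $(z_t,u_t,\pi_t)$.

*Variance.* We have
$$\alpha_t\Phi(\pi_t(x_t))-\xi_t-\bar\zeta_t=(\alpha_t-\alpha_t^\flat)\Phi(\pi_t(x_t))+(1-\chi_t)(\zeta_t-\bar\zeta_t).$$
Under (L), $\alpha_t=\alpha_t^\flat$. Under (Q), $|\alpha_t-\alpha_t^\flat|$ is at most the value of $|p_t|+|u_t|\mathbf 1\{|u_t|>1\}$ at $x_t$. So the conditional variance of $H_t$ is at most
$$C\Big(\int\psi(p_t)+\Xi(u_t)+\mathbb P(\chi_t=0\mid\mathcal S_{t-1})\Big).$$
The last probability is at most $2(1-\mu(U_t))$, which is twice the conditional probability of creating a cell. Hence
$$\sum_{t=t_0}^T\mathbb P(\chi_t=0)\le2\,\mathbb EM_T. \tag{12}$$

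*Projection.* Under (Q), let $\varrho=y_{\max}\lambda^{-1/2}$. By (6), $\|g\|\le\varrho/2$. If $\|u_{t+1}\|\le\varrho/2$, then $g+u_{t+1}$ lies in the ball, so projecting cannot increase $\|e_{t+1}\|$. Otherwise $\|e_{t+1}\|\le4\|u_{t+1}\|$. By Lemma 10(iii), projection adds at most $CT^{-2}\le C\eta_t/T$ to $\mathbb E\|e_{t+1}\|^2$.

*Recursion.* Expand $\|e_t-\eta_tH_t\|^2$ and apply Lemmas 9 and 10(ii). For large $C_0$, the terms $C\eta_t^2\lambda\|e_t\|^2$ and $C\eta_t^2\int\psi(p_t)$ are absorbed by the drift. We obtain
$$\mathbb E\|e_{t+1}\|^2\le\Big(1-\frac\gamma t\Big)\mathbb E\|e_t\|^2-c\eta_t\,\mathbb E\!\int\psi(p_t)+C\eta_t\Big(\lambda^{2r}+\iota\eta_t^2+\frac1T+\mathbb P(\chi_t=0)\Big).$$
Multiply by $\lambda(t/T)^\gamma$ and sum over $t_0\le t\le T$. The norms telescope because $t^\gamma(1-\gamma/t)\le(t-1)^\gamma$. The weights $\lambda\eta_t(t/T)^\gamma$ are at most $1/T$, and they are at least $1/(2T)$ for $t>T/2$. Also $\sum_{t\ge t_0}t^{\gamma-3}\le Ct_0^{\gamma-2}$. With (12), this gives
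$$\frac1T\sum_{T/2<t\le T}\mathbb E\!\int\psi(p_t)\le C\left[\lambda^{2r}+\frac{\mathbb EM_T}T+\Big(\frac{t_0}T\Big)^\gamma\big(\iota+\lambda\,\mathbb E\|w_{t_0}-g\|^2\big)\right]. \tag{13}$$

*The initial term.* For part (i) we need $\lambda\,\mathbb E\|w_{t_0}-g\|^2\le C$. Under (Q), the projection ensures this.

Under (L), induction in (1) gives $\lambda\|w_t\|\le B$, so the update direction has norm at most $2B$. Lemma 9 with $u=0$ then gives, for all $t\ge1$,
$$\mathbb E\|w_{t+1}-g\|^2\le(1-1/t)\,\mathbb E\|w_t-g\|^2+C\eta_t+4B^2\eta_t^2 .$$
Multiplying by $t$ and summing yields $\lambda\,\mathbb E\|w_{t_0}-g\|^2\le C+C\log T/(\lambda t_0)\le C'$.

For part (ii), $\iota=0$ and $w_{t_0}=0$. By (6), the last term of (13) is at most $C\lambda^{2r}$ if $r\le1/2$. If $r>1/2$, it is at most $C\lambda t_0/T\le C'\log^2T/T$.

*Conclusion.* Let $\bar p$ be the suffix average of $p_t$. By (5),
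$$\mathcal E(\bar w_T)\le C\int\psi(\bar p)+C\|\bar u\|_2^2 .$$
Jensen's inequality, (13) and Lemma 10(i) give the bounds for $\bar w_T$. For the individual iterates, use $\mathbb E\|u_t\|_2^2\le C\eta_t$ in place of Lemma 10(i). ∎

**Proof of Theorem 5.** By Theorem 2, $\delta$ is $\kappa$-fine and $\mathcal N(\lambda)+M_T\le CT^{d/(2\beta+d)}$. We also have
$$\lambda^{2r}=T^{-2\beta/(2\beta+d)},\qquad \lambda T=T^{2(\beta-\nu)/(2\beta+d)} .$$
If $\beta>\nu$, then $T\ge2t_0$ for large $T$, and Theorem 3(ii) gives (ii). If $\beta>2\nu$, choose $\gamma<2$ with $\gamma(\beta-\nu)>\beta$. Then Theorem 3(i) gives (i).

For (iii), take $r=1/2$, $\lambda=4C_0\log^2T/T$ and $\delta=c\log^{-2d-2}T$, and apply Theorems 2 and 3(ii). ∎

## Appendix C. Proofs Regarding the Lower Bounds

**Proof of Theorem 7.** Let $\ell$ be a small multiple of $m^{-1/d}$. Inside one chart take $2m$ disjoint balls of radius $\ell$. Let $\varphi_1,\dots,\varphi_{2m}$ be rescaled copies of one smooth bump, compactly supported in these balls. On their span, $\|v\|_{H^s}\le C\ell^{-s}\|v\|_2$. The min–max principle therefore gives $\sigma_{2m}\ge c\ell^{2s}$.

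We construct orthogonal functions $f_1,\dots,f_{2m}$, with $\|f_j\|_2^2\asymp\ell^{2\beta}/m$, such that every signed sum $f=\sum_j\pm f_j$ lies in $\mathcal F$.

- For $r\le1/2$, take $f_j=c\ell^\beta\varphi_j$ and use $\|L^{-r}f\|_2\le\|f\|_2^{1-2r}\|L^{-1/2}f\|_2^{2r}$.
- For $r>1/2$, take $c\ell^\beta m^{-1/2}$ times the $j$-th normalized eigenfunction of $L$, and use $\sup|f|\le\|L^{-1/2}f\|_2\le\|L^{-r}f\|_2$.

i) For the $\ell_2$ loss, use labels $\pm1$ with mean $f$. For the Logistic loss, use log-odds $f$. For the other two losses, add standard Gaussian noise to $f$. In each model, changing one sign gives a Kullback–Leibler divergence of at most $CT\ell^{2\beta}/m$.

Take $m$ to be a large multiple of $T^{d/(2\beta+d)}$. Assouad's lemma then bounds the worst expected squared $L^2$ error of any estimator below by $c\ell^{2\beta}$. Apply this to the estimator clipped to $[-1/2,1/2]$, and use (5).

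ii) The law of the space $V$ does not depend on the signs. Since $\dim V\le m$, the average of $\operatorname{dist}(f,V)^2$ over the signs is
$$\sum_j\operatorname{dist}(f_j,V)^2\ge m\min_j\|f_j\|_2^2\ge c\ell^{2\beta}.$$

iii) We use a device familiar from saturation theorems for splines. The kernel is a multiple of the fundamental solution of the differential operator $\mathcal D=(\varsigma^2-\Delta)^s$. Put
$$f_0=c\,\ell^{\beta+2s}\sum_j\mathcal D\varphi_j ,$$
so that $\sup|f_0|\le Cc\,\ell^\beta$. Since $f_0$ is a constant multiple of $K*\mathcal Df_0$ and the density is bounded below, $\|L^{-1}f_0\|_2\le Cc\,\ell^{\beta-2s}$. The inequality $\|L^{-r}f_0\|_2\le\|f_0\|_2^{1-r}\|L^{-1}f_0\|_2^r$ now shows that $f_0\in\mathcal F$ for small $c$.

At least $m$ of the balls contain no centre of $w$. On such a ball $S$ we have $\mathcal Dw=0$, so $\int_Swf_0\,dx=0$. Hence
$$\sup|f_0|\int_S|f_0-w|\,dx\ge\int_Sf_0^2\,dx\ge c'\ell^{2\beta+d}.$$
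Summing over these balls gives $\|f_0-w\|_1\ge c''\ell^\beta$. Jensen's inequality and (5) finish the proof. ∎

**Proof of Theorem 8.** i) Let $\ell$ be the side of a cell, and let $\bar x_1$ be the first coordinate of the centre of the cell containing $x$. Consider two distributions with labels $\pm1$.

- In the first, $x$ is uniform and $f_0(x)=x_1/4$.
- In the second, $x$ has density $1+(x_1-\bar x_1)/\ell$ and $f_0(x)=(x_1-\ell/12)/4$.

Under both, each cell has mass $\ell^d$ and mean label $\bar x_1/4$. The learner's observations therefore have the same law. The two targets differ everywhere by $\ell/48$, so the risk is at least $c\ell^2$ for one of them.

ii) Let $\varphi\ge0$ be a nonzero smooth bump supported in $(1/2,1)$, and let $v=\int\varphi\,\Phi$. Then $v$ is smooth, $v(1)>v(0)$, and $\langle w,v\rangle=\int w\varphi$. If $\pi$ maps each point to the left endpoint of its cell, then
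$$\int(v-v\circ\pi)=\tfrac\delta2\big(v(1)-v(0)\big)+O(\delta^2).$$

Let $c_t\in\{x_t,\pi(x_t)\}$ be the point that receives the update. The recursion gives
$$\lambda\int w_{T+1}\varphi=-\frac1T\sum_{t\le T}\alpha_tv(c_t). \tag{14}$$
Where $|w_t(x)-2|\le1$, the rule approximates exactly when $y=1$. Elsewhere all the terms involved are bounded, and so are $O(|w_t(x)-2|)$. Therefore
$$\mathbb E[\alpha_tv(c_t)]=\sigma(2)\sigma(-2)\int(v-v\circ\pi)+O(\Delta_t),\qquad \Delta_t=\mathbb E\|w_t-2\|_1 .$$

The expectation of the left side of (14) is $O(\lambda+\lambda\Delta_{T+1})$. For $\lambda\le c\delta$ we conclude that
$$\frac1T\sum_{t\le T}\Delta_t+\Delta_{T+1}\ge c'\delta\qquad\text{for all }T.$$
Averaging over $T$ shows that the running means of $\Delta_t$ have upper limit at least $c'\delta/2$. Splitting $\{1,\dots,T\}$ into dyadic blocks gives the same for the suffix means. Jensen's inequality and (5) complete the proof. ∎
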